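# Spurious Overlapping Communities and the Critical Membership Fee in the Community Formation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the community formation game of Chen, Liu, Sun and Wang, the nodes of a graph with $m$ edges join overlapping communities, gain a personalized modularity, and pay $\gamma/m$ for each additional membership. The original choice is $\gamma=1$. We ask how large the fee $\gamma$ must be to stop the agents from profiting from communities that are not there.

For fixed $\gamma\ge1$ and $\varepsilon>0$, we show that every graph of large average degree $d$ has a community structure with welfare at least $1-(1+\varepsilon)\gamma\log\log d/\log d-O_\varepsilon(\eta)$. Here $\eta$ is the average null-model probability of an edge, which is $d/n$ in a regular graph on $n$ nodes. The leading constant is sharp on sparse random graphs. Whenever $d\to\infty$ and $\eta\to0$, some Nash equilibrium has welfare $1-o(1)$, although the best partition of a random graph scores only $\Theta(d^{-1/2})$.

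We also prove an upper resolution limit. In an optimal structure, a community has volume $O(\gamma m/\log d)$ unless it contains an edge whose degree product is at least a constant fraction of that volume. This bound is tight for $1\le\gamma\le\log d$. Finally, in the sparse planted partition model with growing degree and a fixed number of equal groups, optimal structures fit the noise when $\gamma\ll\log d$, and classify almost all pairs of nodes correctly when $\log d\ll\gamma\ll d$.

## 1 Introduction

People belong to several social circles at once, so a method for detecting communities should let them overlap. This freedom also gives the method many more ways to fit accidental features of a network. To interpret a high score, one needs to know what score is available on a network with no communities.

Chen, Liu, Sun and Wang [3] model overlap by a *community formation game*. An agent is rewarded once for every neighbor with whom she shares a community. She is charged the null-model term of modularity separately in each of her communities, and she pays $c$ for each membership beyond the first. On partitions, the sum of the utilities, or *welfare*, is Newman's modularity [13]. The experiments in [3] take $c=1/m$. This looks like a strong safeguard, since a community that induces a forest can never repay its memberships.

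In this paper, we ask whether the safeguard works, and what fee would work. Write $c=\gamma/m$ with $\gamma\ge1$, and let $d$ be the average degree. We find that the critical fee has order $\log d$.

Our first result holds for arbitrary graphs with $d\to\infty$. If $\gamma=o(\log d)$, the optimal welfare tends to $1$ if and only if the average over the edges $uv$ of $\min\{1,d_ud_v/2m\}$ tends to $0$. In that case a Nash equilibrium also has welfare $1-o(1)$. The criterion involves only degrees. It is met by all regular graphs with $1\ll d\ll n$, including expanders of large girth. On sparse random graphs and for fixed $\gamma$, we determine the optimum to be $1-(\gamma+o(1))\log\log d/\log d$.

The proof is a deterministic algorithm that shatters a graph into many small overlapping sets. The same algorithm can be run inside a genuine community. Apart from an exception for large degree products, which occur in dense sets and at hubs, the members of any community with more than an $O(\gamma/\log d)$ share of the total volume gain collectively by breaking it up. We give graphs on which this scale is exact up to a constant factor.

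Raising the fee removes these effects in the planted partition model with a fixed number of equal groups and $1\ll d\ll n$. For $\log d\ll\gamma\ll d$, pure noise has welfare $o(1)$, and optimal structures agree with the planted groups on almost all pairs of nodes.

In summary, no constant fee is adequate as degrees grow. Our statements are asymptotic, and they concern optimal structures and specially constructed equilibria. We make no claim about the equilibrium that the algorithm of [3] reaches from singletons.

### 1.1 Related work

Guimerà, Sales-Pardo and Amaral [5] observed that random graphs have partitions of positive modularity. McDiarmid and Skerman [11] proved that the maximum is $\Theta((np)^{-1/2})$ in $G(n,p)$ for $1/n\le p\le0.99$. Agdur, Kamčev and Skerman [1] proved the lower bound $\Omega(d^{-1/2})$ for all graphs satisfying mild degree conditions. To our knowledge, this was also the best general lower bound on the welfare of the game. Theorem 1 raises it to $1-o(1)$ when $d\to\infty$, $\eta\to0$ and $\gamma=o(\log d)$. Consistency of modularity over partitions in block models was studied by Bickel and Chen [2].

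The resolution limit of Fortunato and Barthélemy [4] concerns the merging of small communities. Splitting of large communities is known to occur when the resolution parameter is raised [8, 9] and when communities have large diameter [15]. Theorem 2 needs neither condition. Pizzorno [14] tests other quality measures for overlapping communities experimentally and finds them unreliable across granularities.

Our algorithm borrows an idea from the biclique decompositions of Lupanov [10] and Nechiporuk [12], recently sharpened by Krapivin, Przybocki, Sanhueza-Matamala and Subercaseaux [7]. The idea is to cut the nodes into blocks and to group the nodes that see the same pattern in a block. Their lower bounds, like ours, count descriptions. Bicliques cannot be used here, since a sparse graph may have none except stars. We therefore form patterns from cells of nodes, choose the cell size separately at each degree scale, and balance the resulting sets to control their squared volumes. Janzer, Sudakov and Tomon [6] determine, up to logarithmic factors, how small a single subgraph of prescribed constant average degree can be guaranteed to be. We need subgraphs of growing average degree that together cover almost all edges.

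Section 2 describes the game. Section 3 gives the algorithm and its consequences for arbitrary graphs. Section 4 proves matching bounds on random benchmark graphs, and Section 5 lists open questions.

## 2 The community formation game

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m\ge1$ edges, degrees $d_v$ and average degree $d=2m/n$. Let $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Logarithms are natural.

**Strategies and utilities.** Each agent $v$ chooses a possibly empty set $L_v\subseteq[k]$ of labels, where $k$ is polynomial in $n$. Following [3], her utility is

$$\frac1{2m}\sum_{u\in V}\Big(A_{uv}\mathbf 1[L_u\cap L_v\ne\emptyset]-\frac{d_ud_v}{2m}|L_u\cap L_v|\Big)-\frac\gamma m\,(|L_v|-1),$$

where $A$ is the adjacency matrix. We call $\gamma$ the *fee* and assume $\gamma\ge1$ throughout. In a *Nash equilibrium*, no agent gains by changing her labels. In a *local equilibrium*, no agent gains by adding, removing or replacing one label.

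We identify a profile with its family $\mathcal C$ of nonempty communities. Let $P(\mathcal C)$ be the set of unordered pairs of distinct nodes that share a community. An edge is *covered* if it lies in $P(\mathcal C)$. Let $U$ be the number of uncovered edges, and put

$$\sigma=\sum_{C\in\mathcal C}|C|,\qquad T=\sum_{C\in\mathcal C}\frac{\operatorname{vol}(C)^2}{4m^2},\qquad D=\sum_{v\in V}\frac{d_v^2|L_v|}{4m^2}\le T.$$

**Welfare and potential.** Summing the utilities gives the welfare

$$W=1-\frac Um-T-\frac{\gamma\sigma}m+\frac{2\gamma}d.$$

We also use the potential

$$\Psi=1-\frac Um-T-D-\frac{2\gamma\sigma}m\le W.$$

**Lemma 1.** *If one agent changes her labels, then $\Psi$ changes by twice the change in her utility. In particular, every maximizer of $\Psi$ is a Nash equilibrium.*

*Proof.* The terms of $\Psi$ that involve $L_v$ are $1/m$ for each covered edge at $v$, the term $-2d_ud_v|L_u\cap L_v|/4m^2$ for each $u\neq v$, and $-2(d_v^2/4m^2+\gamma/m)|L_v|$. Each is twice the corresponding term in the utility of $v$. □

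This is the potential argument of [3], with $D$ added to account for the summand $u=v$.

**Definition 1 (Optimal profile).** *A profile is* optimal *if it maximizes $W$ or maximizes $\Psi$. The two maxima are denoted by $W^*$ and $\Psi^*$.*

A community whose edges are all covered elsewhere can be deleted, which increases both $W$ and $\Psi$. Hence both maxima over all finite families are attained with at most $m$ communities. We assume $k\ge m$, so an optimal profile may be compared with any finite family.

**Definition 2 (Null density).** *The null density of $G$ is*

$$\eta=\frac1m\sum_{uv\in E}\min\Big\{1,\frac{d_ud_v}{2m}\Big\}.$$

For a regular graph, $\eta=d/n$. Also, $\eta\to0$ whenever the maximum degree is $o(\sqrt m)$.

## 3 A shattering algorithm

We state the algorithm with node weights, so that it can be run inside a community of a larger graph. Let $H$ be a graph on a node set $S$, with integer weights $w_v\ge\deg_H(v)$. Write $w(C)=\sum_{v\in C}w_v$, and let $w(S)=2M$ and $\delta=2M/|S|$. Then $H$ has at most $M$ edges. Call an edge $uv$ *light* if $w_uw_v\le2M$, and let $Z$ be the sum of $w_uw_v$ over the light edges.

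---

**Algorithm 1** Shatter$(H,w,\varepsilon,r)$

1. Set $t=\big\lfloor(1-2\varepsilon)\log\delta\,/\log\frac6{\varepsilon r}\big\rfloor$ and $b=\lceil t/(\varepsilon r)\rceil$. Direct each light edge towards its heavier endpoint, breaking ties arbitrarily.
2. For each scale $\tau=2^j\delta^{1-\varepsilon}\le\sqrt{2M}$, $j=0,1,\dots$, perform steps 3–6. The *tails* are the nodes with weight in $[\tau,2\tau)$. The *heads* are the nodes with weight in $[\tau,2M/\tau]$. A node may be both.
3. Set $h=rM/\tau$. Make each head of weight at least $h$ a *cell*. Pack the other heads greedily into cells of weight in $[h,2h)$ and at most one lighter cell.
4. Divide the cells into *blocks* of $b$ cells and at most one smaller block.
5. For each tail $v$ and each block, take the cells that contain an out-neighbor of $v$. Divide them into groups of $t$ cells and at most one smaller group. The union of a group is a *pattern* of $v$.
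6. For each pattern $R$ that occurs, divide the tails having this pattern into *full teams* of $z_R=\lceil w(R)/(\varepsilon\tau)\rceil$ nodes and at most one *short team*. For each team $B$, output the community $R\cup B$.

---

The algorithm runs in polynomial time. It outputs at most $|E(H)|$ communities, since each pair of a tail and one of its patterns accounts for a different edge. The idea is that a tail covers about $t$ edges or more per membership, while the heads have few memberships because there are few patterns.

**Lemma 2.** *Let $0<\varepsilon\le1/20$, let $\delta$ be sufficiently large in terms of $\varepsilon$, and let $1/\log\delta\le r\le1$. The output of* Shatter *satisfies the following.*

*(a) At most $2M\delta^{-\varepsilon}$ light edges are uncovered.*

*(b) $\sum_C|C|\le(1+20\varepsilon)M\log\frac6{\varepsilon r}\,/\log\delta$.*

*(c) $\sum_Cw(C)^2\le\frac{51}\varepsilon(rM^2+Z)$.*

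*Proof.* We have $t\le\log\delta$, and $t\to\infty$ as $\delta\to\infty$, uniformly in $r$.

(a) Let $v\to u$ be a light edge with $w_v\ge\delta^{1-\varepsilon}$. Since $w_v^2\le2M$, the node $v$ is a tail at some scale $\tau$. Since $\tau\le w_u\le2M/w_v\le2M/\tau$, the node $u$ is a head at that scale. So the edge is covered. At most $|S|\delta^{1-\varepsilon}=2M\delta^{-\varepsilon}$ edges leave nodes of smaller weight.

For the other parts we record three facts about a scale $\tau$.

- The cell containing a head $u$ has weight at most $\max\{2h,w_u\}\le2M/\tau$.
- There are at most $2M/h+1\le3\tau/r$ cells. Hence there are at most $3\varepsilon\tau/t+1\le4\varepsilon\tau/t$ blocks.
- A block has at most $\sum_{i\le t}\binom bi\le(eb/t)^t\le(6/(\varepsilon r))^t$ patterns. Hence each head lies in at most $J=\delta^{1-2\varepsilon}$ patterns.

Summing over the scales gives

$$\sum_\tau J/\tau\le2\delta^{-\varepsilon}.\tag{1}$$

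(b) A tail $v$ of out-degree $d_v^+$ has at most $d_v^+/t$ patterns with exactly $t$ cells, and at most one other pattern per block. So it belongs to at most $(d_v^++4\varepsilon w_v)/t$ teams. Each node is a tail at no more than one scale, so the total size of all teams is at most $(1+8\varepsilon)M/t$.

A pattern has $|R|\le w(R)/\tau\le\varepsilon z_R$ nodes. The patterns attached to full teams therefore add at most an $\varepsilon$ fraction to this total. At scale $\tau$ there are at most $2M/\tau$ heads, so the patterns attached to short teams have total size at most $2MJ/\tau$. By (1),

$$\sum_C|C|\le(1+\varepsilon)(1+8\varepsilon)\frac Mt+4M\delta^{-\varepsilon}.$$

Since $(1+\varepsilon)(1+8\varepsilon)<(1-2\varepsilon)(1+20\varepsilon)$, part (b) follows for large $\delta$.

(c) As $w(R)\ge\tau$, we have $z_R\le2w(R)/(\varepsilon\tau)$. So a community with pattern $R$ satisfies

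$$w(C)\le w(R)+2\tau z_R\le5w(R)/\varepsilon .$$

This implies $w(C)^2\le\frac{25}\varepsilon z_R\,\tau w(R)$. If the team is full, we charge $\frac{25}\varepsilon\tau w(R)$ to each of its $z_R$ members. The patterns of a tail $v$ are disjoint, and each of their cells contains an out-neighbor of $v$. Thus the total charge to $v$ is at most

$$\frac{25}\varepsilon\sum_{u:\,v\to u}\tau(2h+w_u)\le\frac{25}\varepsilon\sum_{u:\,v\to u}(2rM+w_uw_v).$$

All full teams together contribute at most $\frac{25}\varepsilon(2rM^2+Z)$.

At scale $\tau$, each pattern has weight at most $2tM/\tau$, and the distinct patterns have total weight at most $2MJ$. By (1), the short teams contribute at most

$$\frac{25}{\varepsilon^2}\sum_\tau\frac{4tM^2J}\tau\le\frac{200\,t\,\delta^{-\varepsilon}}{\varepsilon^2}M^2\le rM^2$$

for large $\delta$. Adding the two bounds proves (c). □

### 3.1 The welfare of an arbitrary graph

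From now on, let $\beta=\gamma/\log d$.

**Theorem 1.** *For every $\varepsilon>0$ there are $K$ and $d_0$ with the following property. Let $G$ have average degree $d\ge d_0$, let $1\le\gamma\le\log d$, and put*

$$\xi=(1+\varepsilon)\beta\log(1/\beta)+K(\beta+\eta).$$

*Then*

$$\eta-2\gamma/d\le1-W^*\le\xi\qquad\text{and}\qquad1-\Psi^*\le2\xi.$$

*In particular, some Nash equilibrium has welfare at least $1-2\xi$. If $\gamma$ is an integer, a local equilibrium with welfare at least $1-2\xi$ can be found in polynomial time.*

*Proof.* In any profile, an uncovered edge contributes $1/m$ to $U/m$. A covered edge $uv$ contributes at least $2d_ud_v/4m^2$ to $T$. Hence $U/m+T\ge\eta$, which gives the lower bound on $1-W^*$.

Let $\varepsilon'=\min\{\varepsilon,1\}/20$. Run Shatter on $G$ with the degrees as weights and with parameters $\varepsilon'$ and $r=\beta$. Then $M=m$ and $\delta=d$. At most $\eta m$ edges are not light, and $Z\le2\eta m^2$. For large $d$, Lemma 2 gives

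$$\frac Um\le\eta+\beta,\qquad T\le\frac{13}{\varepsilon'}(\beta+2\eta),\qquad\frac{\gamma\sigma}m\le(1+\varepsilon)\beta\log\frac6{\varepsilon'\beta}.$$

For a suitable $K$, these three quantities sum to at most $\xi$. So the output has $W\ge1-\xi$. Since $D\le T$, it also has $\Psi\ge1-2\xi$. The claim about Nash equilibria follows from Lemma 1 and $W\ge\Psi$.

Finally, start from this output and make improving local moves, each of which can be found by enumeration. If $\gamma$ is an integer, each move increases the integer $4m^2\Psi$. Since $\Psi\le1$, a local equilibrium is reached after at most $8\xi m^2=O(m^2)$ moves. It has $W\ge\Psi\ge1-2\xi$. □

For fixed $\gamma$, we have $\beta\log(1/\beta)\sim\gamma\log\log d/\log d$, and $K\beta$ is of smaller order. The two sides of Theorem 1 also give the following characterization.

**Corollary 1.** *Consider any sequence of graphs with $d\to\infty$ and $1\le\gamma=o(\log d)$. Then $W^*\to1$ if and only if $\eta\to0$. In that case, the welfare of the best Nash equilibrium also tends to $1$.*

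### 3.2 An upper resolution limit

Chen et al. [3] point out that splitting a community is a group decision, which their dynamics do not model. We now show that groups have an incentive to make this decision. For a node set $S$, let $\Pi(S)$ be the largest value of $d_ud_v$ over the edges inside $S$, or $0$ if there are none.

**Theorem 2.** *There is an absolute constant $K$ such that the following holds for all graphs with $d\ge2$ and all $\gamma\ge1$. Suppose that a community $S$ of a profile satisfies*

$$\operatorname{vol}(S)>K\max\Big\{\frac{\gamma m}{\log d},\ \Pi(S)\Big\}.$$

*Then $S$ can be replaced by a family of its subsets so that both $W$ and $\Psi$ strictly increase, while the utilities of the agents outside $S$ are unchanged. Hence no optimal profile has such a community.*

*Proof.* Let $\operatorname{vol}(S)=2M$. As $M\le m$, the hypothesis gives $\log d>K/2$, so choosing $K$ large makes $d$ as large as we need. Moreover,

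$$\delta=\frac{2M}{|S|}\ge\frac{2M}n>\frac{Kd}{2\log d}\ge\sqrt d.$$

Run Shatter on $G[S]$ with $w_v=d_v$, $\varepsilon=1/20$ and $r=1/2000$. Every edge of $G[S]$ is light, and $Z\le M\,\Pi(S)\le2M^2/K$. For large $K$, Lemma 2 shows that the output misses at most $M/\log d$ edges of $G[S]$, has total size at most $50M/\log d$, and satisfies

$$\sum_C\operatorname{vol}(C)^2\le1020\Big(\frac1{2000}+\frac2K\Big)M^2\le M^2.$$

Replace $S$ by the output. Then $T$ falls by at least $3M^2/4m^2$, and $D$ rises by at most $M^2/4m^2$. So both $W$ and $\Psi$ rise by at least

$$\frac Mm\Big(\frac M{2m}-\frac{101\gamma}{\log d}\Big),$$

which is positive for $K\ge404$. No community of an agent outside $S$ has changed. □

For example, fix $q$ and $\gamma$, and let $G$ consist of $q$ disjoint $d$-regular expanders of equal size, with $1\ll d\ll n$. Then no component of $G$ is a community of an optimal profile.

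## 4 Benchmark graphs

We now show that these bounds are tight, and we locate the critical fee. We write *whp* for "with probability tending to $1$". For a node set $S$, let $e(S)$ be the number of edges inside $S$. For a set $F$ of pairs, let $e(F)$ be the number of edges in $F$, and let $\mu(F)$ be the sum of the edge probabilities over $F$.

**Lemma 3.** *Let the edges of a graph on $n$ nodes appear independently, each with probability at most $p$, where $\Lambda=np\to\infty$. Fix $0<\varepsilon\le1$, and let $0<\lambda=\lambda(n)\le\sqrt{\log\Lambda}$. Then the following hold whp.*

*(a) Every node set $S$ with $|S|\le n/\Lambda^{1+\varepsilon}$ has $e(S)\le3|S|/\varepsilon$.*

*(b) Every node set $S$ has $\lambda e(S)\le e^\lambda p|S|^2/2+(1+2\varepsilon)|S|\log\Lambda$.*

*(c) For all families $\mathcal A,\mathcal B$ of node sets whose sizes add up to $s$, the set $F=P(\mathcal A)\setminus P(\mathcal B)$ satisfies*

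$$|e(F)-\mu(F)|\le\varepsilon\mu(F)+5\varepsilon^{-1}s\log\Lambda.$$

*Proof.* A sum $X$ of independent indicators with mean $\mu$ satisfies $\mathbb Ee^{xX}\le\exp((e^x-1)\mu)$ for all real $x$. For $y>0$, this gives the standard bounds

$$\Pr[X\ge y]\le(e\mu/y)^y,\qquad\Pr[|X-\mu|\ge\varepsilon\mu+y]\le2e^{-\varepsilon y}.$$

(a) Let $\kappa=3/\varepsilon$. For $s\le n/\Lambda^{1+\varepsilon}$ we have $ps\le\Lambda^{-\varepsilon}$. The probability that some set of size $s$ fails is at most

$$\binom ns\Big(\frac{eps}{2\kappa}\Big)^{\kappa s}\le\big(e\Lambda(ps)^{\kappa-1}\big)^s\le(e/\Lambda)^s.$$

The sum over $s\ge1$ is $o(1)$.

(b) The sets in (a) satisfy (b), because $3\lambda/\varepsilon\le\log\Lambda$ for large $\Lambda$. There are at most $(e\Lambda^{1+\varepsilon})^s$ sets of any larger size $s$. By Markov's inequality applied to $e^{\lambda e(S)}$, each fails with probability at most $\Lambda^{-(1+2\varepsilon)s}$. The sum over $s$ is again $o(1)$.

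(c) First consider families in which all sets have more than $n/\Lambda^2$ nodes. To specify $(\mathcal A,\mathcal B)$, we choose a composition of $s$, a family for each part, and the sets themselves. There are at most $2^s\cdot2^s\cdot(e\Lambda^2)^s\le\Lambda^{3s}$ choices. Each violates the inequality with $4$ in place of $5$ with probability at most $2\Lambda^{-4s}$. So whp none does.

For general families, delete the smaller sets. This changes $F$ only in pairs inside a deleted set. Hence $\mu(F)$ changes by at most $s$, and by (a) with $\varepsilon=1$, the count $e(F)$ changes by at most $3s$. The remaining term $\varepsilon^{-1}s\log\Lambda$ absorbs these changes. □

**The planted partition model.** Fix an integer $q\ge1$ and a number $0\le\rho<1$. Divide $n$ nodes into $q$ equal groups. Join pairs independently, with probability $p$ inside a group and $\rho p$ between groups. The case $q=1$ is $G(n,p)$. We assume $np\to\infty$ and put $\theta=q/(1+(q-1)\rho)$.

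By Chebyshev's and Markov's inequalities, whp $d\sim np/\theta$ and all but $o(n)$ nodes have degree $(1+o(1))d$. Call these nodes *typical*. The other nodes then have total volume $o(m)$. Writing $C'$ for the set of typical nodes in $C$, we have, uniformly over all profiles,

$$T\ge(1-o(1))\sum_C\frac{|C'|^2}{n^2}\qquad\text{and hence}\qquad T\ge\frac{2|P(\mathcal C)|}{n^2}-o(1).\tag{2}$$

Also, $\mathbb E\sum_{uv\in E}d_ud_v\le\binom n2p(1+np)^2$. By Markov's inequality, for any $\omega=\omega(n)\to\infty$,

$$\eta\le\omega p\quad\text{whp.}\tag{3}$$

### 4.1 Graphs without communities

The next theorem shows that the leading constant in Theorem 1 cannot be improved.

**Theorem 3.** *Let $np\to\infty$, $p\le1/\log n$ and $1\le\gamma=o(\log(np))$. Then whp every optimal profile on $G(n,p)$ satisfies*

$$1-W\sim\beta\log(1/\beta)\qquad\text{and}\qquad\sigma\sim\frac{m\log(1/\beta)}{\log d}.$$

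*For fixed $\gamma$, the welfare is thus $1-(\gamma+o(1))\frac{\log\log d}{\log d}$, and the average agent has $(\frac12+o(1))\frac{d\log\log d}{\log d}$ memberships.*

*Proof.* Let $\ell=\log(1/\beta)$, which tends to infinity. Since $p\le\beta$, (3) gives $\eta=o(\beta\ell)$ whp. Also $2\gamma/d=o(\beta)$. By Theorem 1, an optimal profile satisfies

$$\frac Um+T+a\,\frac{\gamma\sigma}m\le(a+o(1))\beta\ell,\tag{4}$$

where $a=1$ if it maximizes $W$ and $a=2$ if it maximizes $\Psi$. In particular, $U=o(m)$ and $T=O(\beta\ell)$.

Fix $0<\varepsilon<1$ and let $\lambda=(1-\varepsilon)\log(\log(np)/\gamma)$. Then $\lambda\sim(1-\varepsilon)\ell$ and $e^\lambda=O(\beta^{\varepsilon-1})$. All but $o(m)$ edges lie inside some set $C'$. So Lemma 3(b) and (2) give

$$(1-o(1))m\le\sum_Ce(C')\le(1+o(1))\Big(\frac{e^\lambda}\lambda\,mT+\frac{(1+2\varepsilon)\,\sigma\log d}\lambda\Big).$$

The first term on the right is $O(\beta^\varepsilon m)=o(m)$. As $\varepsilon$ is arbitrary, $\gamma\sigma/m\ge(1-o(1))\beta\ell$. Together with (4), this yields $\gamma\sigma/m\sim\beta\ell$ and $U/m+T=o(\beta\ell)$. Both claims follow. □

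### 4.2 Graphs with planted communities

Let $P_0$ be the set of pairs inside the planted groups.

**Theorem 4.** *In the planted partition model with fixed $q$ and $\rho$, let $np\to\infty$ and $p\to0$. The following hold whp for every optimal profile $\mathcal C$.*

*(i) If $1\le\gamma=o(\log(np))$, then $W=1-o(1)$, all but $o(m)$ edges are covered, and $|P(\mathcal C)|=o(n^2)$.*

*(ii) If $\gamma/\log(np)\to\infty$ and $\gamma=o(np)$, then $W=(\theta-1)/q+o(1)$. For $q=1$ this is $o(1)$. For $q\ge2$, the sets $P(\mathcal C)$ and $P_0$ differ in $o(n^2)$ pairs.*

Thus, below the critical fee, almost every edge is declared internal to a community, whether or not it crosses between groups. At the same time, almost no pair from the same group shares a community.

*Proof.* (i) By (3), $\eta=o(1)$ whp. Theorem 1 gives $U/m+T+\gamma\sigma/m=o(1)$ for every optimal profile. Now apply (2).

(ii) Let $Q_0=(\theta-1)/q$. The planted partition covers a fraction $\theta/q+o(1)$ of the edges. It has $T=1/q+o(1)$, $D\le1/d$ and $\sigma=n$. So its potential is $Q_0+o(1)$. Since $W\ge\Psi$, every optimal profile has $W\ge Q_0-o(1)$.

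An optimal profile is at least as good as the empty family, so $\gamma\sigma\le m$. Hence $\sigma\log(np)=o(m)$. Write $P=P(\mathcal C)$. Lemma 3(c), with $\mathcal A=\mathcal C$, $\mathcal B=\emptyset$ and arbitrarily small $\varepsilon$, gives $e(P)=\mu(P)+o(m)$. Using $m\sim n^2p/(2\theta)$, $|P_0|\sim n^2/(2q)$ and (2), we obtain

$$\begin{aligned}W&\le\frac2{n^2}\big(\theta|P\cap P_0|+\rho\theta|P\setminus P_0|-|P|\big)+o(1)\\&=Q_0-\frac2{n^2}\big((\theta-1)|P_0\setminus P|+(1-\rho\theta)|P\setminus P_0|\big)+o(1).\end{aligned}$$

We have $\rho\theta<1\le\theta$, and $\theta>1$ when $q\ge2$. Comparing with $W\ge Q_0-o(1)$ completes the proof. □

### 4.3 Tightness of the upper resolution limit

Finally, we show that communities survive intact when they lie a constant factor below the scale of Theorem 2.

**Theorem 5.** *Let $H$ be distributed as $G(N,p)$, with $\Lambda=Np\ge\log^2N$, and let $1\le\gamma\le\log\Lambda$. Let $G$ consist of $q\ge40000\,(\log\Lambda)/\gamma$ disjoint copies of $H$. Then whp, as $N\to\infty$, the partition into copies is the only optimal profile, up to renaming labels.*

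*Proof.* Whp all degrees are $(1+o(1))\Lambda$, and $H$ satisfies Lemma 3(c) with $\varepsilon=1/2$. In particular, $d_ud_v/2m\le2p/q$ for all nodes $u,v$.

If a community meets several copies, splitting it along the copies lowers $T$ and preserves $U$, $D$ and $\sigma$. So it suffices to consider a family $\mathcal C$ inside one copy. Let $F$ be the set of pairs of this copy that are not in $P(\mathcal C)$. For the rest of the proof, let $U=e(F)$, and let $X=\sum_v\max\{|L_v|-1,0\}$, where the sum is over the copy. We claim that

$$p|F|\le5000\,(U+X\log\Lambda).\tag{5}$$

To prove (5), we may give each unlabeled node a singleton community, since this does not change $F$, $U$ or $X$. The family then has total size $N+X$. Lemma 3(c), with $\mathcal A=\{V(H)\}$ and $\mathcal B=\mathcal C$, gives

$$U\ge p|F|/2-10(2N+X)\log\Lambda.$$

If $X\ge N/100$, this implies (5). If $X<N/100$ and $|F|\ge N^2/100$, the last term is $o(p|F|)$, and (5) follows again.

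Now suppose that $X<N/100$ and $|F|<N^2/100$. At least $0.99N$ nodes have exactly one label, and one of them lies in fewer than $0.03N$ pairs of $F$. Let $C_0$ be its community, and let $Y=V(H)\setminus C_0$. Then $|Y|<0.03N$. Let $Y'$ be the set of members of $C_0$ with more than one label, so that $|Y'|\le X$.

The set $F'=P(\{Y\cup Y'\})\setminus P(\{Y'\})$ has $\mu(F')\le p|Y|\,|Y\cup Y'|\le0.04\Lambda|Y|$. By Lemma 3(c),

$$e(F')\le0.06\Lambda|Y|+10(|Y|+2X)\log\Lambda.$$

At least $0.45\Lambda|Y|$ edges meet $Y$. Any such edge outside $F'$ joins $Y$ to a node whose only community is $C_0$, so it is uncovered. Thus $U\ge\Lambda|Y|/3-20X\log\Lambda$ for large $N$. Every pair of $F$ meets $Y$, so $p|F|\le\Lambda|Y|\le3U+60X\log\Lambda$. This proves (5).

Return to the original family, and let $n_0$ be the number of its unlabeled nodes. Replacing $\mathcal C$ by $\{V(H)\}$ increases $mW$ (for $a=1$) or $m\Psi$ (for $a=2$) by

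$$U+\sum_{\{u,v\}}\frac{d_ud_v}{2m}\big(|L_u\cap L_v|-1\big)+a\sum_v\Big(\gamma+\frac{d_v^2}{4m}\Big)\big(|L_v|-1\big).$$

This is at least

$$U-\frac{2p|F|}q+\gamma X-(2\gamma+2)n_0.$$

All edges at unlabeled nodes are uncovered, so $U\ge n_0\Lambda/3$, and hence $(2\gamma+2)n_0\le U/2$. By (5) and the bound on $q$, we have $2p|F|/q\le(U+\gamma X)/4$. The increase is therefore at least $(U+\gamma X)/4$.

So an optimal profile has $U=X=0$ in every copy. Then $n_0=0$, and $F=\emptyset$ by (5). This forces $\mathcal C=\{V(H)\}$. □

Take the smallest allowed $q$, and let $p\to0$. Each optimal community $S$ then has volume $2m/q=\Theta(\gamma m/\log d)$, while $\Pi(S)=o(\operatorname{vol}(S))$. Hence the term $\gamma m/\log d$ in Theorem 2 is best possible up to a constant factor.

## 5 Conclusion

For graphs of growing average degree and vanishing null density, any fee $\gamma=o(\log d)$ lets the community formation game reach almost perfect welfare at a Nash equilibrium. A high optimal score is then no evidence of community structure. In the planted partition model with fixed parameters, a fee with $\log d\ll\gamma\ll d$ makes optimal profiles agree with the planted groups on almost all pairs.

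Two questions remain open. The first is to find the limit of $W^*$ on $G(n,p)$ in the critical window, where $\gamma/\log d$ tends to a positive constant. The second is whether selfish dynamics from a natural starting point ever reach the spurious equilibria. Theorem 2 shows that the original dynamics, if extended by welfare-improving group splits, could not stop at a large sparse community.
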